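# Evaluability of paired comparison data from the points table in three-option models: Necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider three-option Thurstone motivated models with any continuous, positive, symmetric density, and Davidson's model, on a known and connected schedule of comparisons. We ask whether the data can be evaluated from the points table, by equating observed and expected points. If a win is worth two ties, the points do not determine the tie parameter. When the total number of ties is added, the equations are solvable exactly under the known conditions for maximum likelihood evaluability. If a win is worth more than two ties, as under the 3–1–0 rule, the $n$ point totals alone determine the strength differences and the tie parameter: the equations have at most one solution. They may have none, and we identify what replaces it. Every interior point of the polytope of possible tables is reproduced by a unique system of ordered divisions, whose tie parameters do not decrease from top to bottom. We give a necessary and sufficient graph condition for data to have such a table. For strongly connected data, it is again the condition of evaluability.

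## 1 Introduction

Paired comparisons are often published only as a table of points. With two options, the table is enough for evaluation. In the Bradley–Terry model, the maximum likelihood estimate (MLE) equates the expected and observed numbers of wins, and it exists exactly when the graph of wins is strongly connected [1, 2]. Matching the scores is also a classical method for other distributions [3, 4, 5].

Three-option models [6, 7, 8] have one more parameter, which governs the ties. Conditions for their MLE were given in [8, 9], and Gyarmati, Mihálykó, Orbán-Mihálykó and Mihálykó [10] found the necessary and sufficient one. Besides a tie and strong connectivity, it requires a cycle with more 'better' edges than 'equal' edges. A general linear programming criterion for categorical models appears in [11]. These criteria refer to the individual decisions.

We ask what remains possible when only the table is known. There is a reason to hope for a positive answer. The condition of [10] is the same for the Thurstone motivated models and for Davidson's model, and the likelihood of the latter depends only on the 2–1–0 points and the number of ties. Moreover, the 3–1–0 points form $n$ free numbers, and the models have exactly $n$ free parameters.

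Earlier work connects points and models by choosing a model in which the points are sufficient. Szczecinski [12] relates constant-sum rules to adjacent categories models, and notes that the 3–1–0 rule is not of this kind. Firth [13] accommodates that rule by changing Davidson's tie probability. We keep the standard models. Then the 3–1–0 equations are not likelihood equations, and expected points are not monotone in the tie parameter, since a weak object can gain from more ties. Inversion theorems for substitutes [14] apply when the tie parameter is fixed, but they do not determine it. To our knowledge, existence and uniqueness have not been studied for these equations.

Section 2 introduces the models and the tables. Section 3 recalls the known condition and states the new results. Section 4 contains consequences and examples, and Section 5 is a summary. The proofs are in the Appendix.

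## 2 The investigated models

### 2.1 Data and points

There are $n\ge2$ objects, and $i$ and $j$ are compared $n_{ij}=n_{ji}$ times. Throughout, this *schedule* is known and the graph of compared pairs is connected. Put $N_i=\sum_jn_{ij}$.

An *array* is a family of real numbers $x_{ij}\ge0$, $i\ne j$, with $x_{ij}+x_{ji}\le n_{ij}$. Here $x_{ij}$ counts the decisions that $i$ is 'better' than $j$, which we call wins. The remaining $n_{ij}-x_{ij}-x_{ji}$ comparisons are 'equal' decisions, or ties. The total number of ties is $T(x)$. Observed data are integer arrays.

A win earns $1+\rho$ points, a tie one point and a loss none. The *table* $P(x)$ has the coordinates

$$P_i(x)=N_i+\sum_j(\rho x_{ij}-x_{ji}).\tag{1}$$

The 2–1–0 rule is $\rho=1$, and the 3–1–0 rule is $\rho=2$. The tables of all arrays form a convex polytope $\Pi\subset\mathbb R^n$.

### 2.2 Thurstone motivated models (THMM3)

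The objects have strengths $m_1=0,m_2,\dots,m_n$, and the tie parameter $d$ lies in an interval $J$. If $t=m_i-m_j$, then $i$ wins with probability $w(t,d)$, and a tie has probability

$$\tau(t,d)=1-w(t,d)-w(-t,d).$$

In THMM3,

$$w(t,d)=F(t-d),\qquad J=(0,\infty),$$

where the distribution function $F$ has a continuous, positive, symmetric density $f$. Our theorems do not require log-concavity.

### 2.3 Davidson's model (D3)

Writing Davidson's parameters as $\pi_i=e^{2m_i}$ and $\nu=e^d$, we have

$$w(t,d)=\frac{e^t}{e^t+e^{-t}+e^d},\qquad J=\mathbb R.$$

In both models $w$ and $\tau$ are positive, and the following properties hold.

**M1** We have $\partial_dw=-\alpha$ and $\partial_tw=\alpha+\gamma$, where $\alpha>0$ and $\gamma\ge0$ are continuous and $\gamma$ is even in $t$.

In THMM3, $\alpha=f(t-d)$ and $\gamma=0$. In D3, $\alpha=w\tau$ and $\gamma=2w(t,d)w(-t,d)$.

**M2** If $t-d\to-\infty$, then $w\to0$. If $|t|-d\to\infty$, then $\tau\to0$. If $t\to\infty$ and $t-d\to\infty$, then $w\to1$. If $d\to\inf J$, then $\tau\to0$ uniformly in $t$.

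We write $P(m,d)$ and $T(m,d)$ for the table and the number of ties of the expected array $\bigl(n_{ij}w(m_i-m_j,d)\bigr)$. The *points equations* are

$$P_i(m,d)=P_i(x),\qquad i=1,\dots,n.\tag{2}$$

## 3 Conditions of the existence and uniqueness of the solution

### 3.1 The previously known condition

**Definition 1.** The graph $GR(x)$ has a 'better' edge $i\to j$ if $x_{ij}>0$. It has an 'equal' edge between $i$ and $j$, usable in both directions, if $x_{ij}+x_{ji}<n_{ij}$. A *surplus cycle* is a directed cycle with more 'better' edges than 'equal' edges; cycles on two nodes are allowed.

By *components* we mean strongly connected components. A component is a *source* if no edge enters it, and a *sink* if no edge leaves it.

Data are *evaluable* if the MLE of $(m,d)$ exists and is unique. The theorem of [10] covers D3, and THMM3 with $F\in C^3$ and $f$ strictly log-concave. It states that evaluability is equivalent to the following three conditions.

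**A-NS** $GR(x)$ has an 'equal' edge.

**B-NS** $GR(x)$ is strongly connected.

**C-NS** $GR(x)$ has a surplus cycle.

### 3.2 Two points for a win

**Theorem 1.** *Let $\rho=1$, and consider THMM3 or D3. The equations (2), together with $T(m,d)=T(x)$, have a solution if and only if A-NS, B-NS and C-NS hold. The solution is unique. Under B-NS, the equations (2) alone have exactly one solution $m$ for every $d\in J$.*

Thus the schedule, the 2–1–0 points and the number of ties decide evaluability, also in THMM3, where they need not be sufficient statistics. For D3, the equations are the likelihood equations, and the first two assertions restate [10]. For THMM3, they define a moment estimate, which generally differs from the MLE. The proof uses the convex potential familiar from random utility theory [15].

### 3.3 The main result: more than two points for a win

For $\rho>1$, the one-parameter family of solutions in Theorem 1 disappears.

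**Theorem 2.** *Let $\rho>1$, and consider THMM3 or D3. If $P_i(m',d')\le P_i(m,d)$ for every $i$, then $d'\ge d$, and $d'=d$ only if $m'=m$. In particular, (2) has at most one solution. The map $(m,d)\mapsto P(m,d)$ is a $C^1$ diffeomorphism onto an open subset of $\Pi$.*

This subset need not be the whole interior of $\Pi$. The remaining interior tables are described by the following extension of the model.

**Definition 2.** An array $y$ is *divisional* if there are a partition of the objects into divisions $D_1,\dots,D_k$, strengths $m_i$, and tie parameters $d_1\le\dots\le d_k$ in $J$ such that

- $y_{ij}=n_{ij}w(m_i-m_j,d_a)$ if $i,j\in D_a$;
- $y_{ij}=n_{ij}$ and $y_{ji}=0$ if $i\in D_a$, $j\in D_b$ and $a<b$.

A higher division wins all its comparisons against a lower one, and its tie parameter is no larger. The case $k=1$ is the original model. The relevant conditions on the data are the following.

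**A-P** Every source component of $GR(x)$ contains an 'equal' edge.

**C-P** Every sink component of $GR(x)$ contains a surplus cycle.

**Theorem 3.** *Let $\rho>1$, and consider THMM3 or D3. For an array $x$ with table $p$, the following are equivalent.*

1. *A-P and C-P hold.*
2. *$p$ is an interior point of $\Pi$.*
3. *No object wins all or loses all of its comparisons, and $P(y)=p$ for a divisional array $y$.*

*The array $y$ is unique, and it depends continuously on $p$ in the interior of $\Pi$. Under B-NS, each of the three statements is equivalent to A-NS and C-NS together.*

We call $y$ the *fit* of the table. It determines the components of $GR(y)$. On each component with at least two objects, it also determines the strength differences and the tie parameter. The equations (2) are solvable exactly when the fit has one component.

The decomposition is reminiscent of Fujishige's partition of a polymatroid [16], although ours is not obtained by minimizing a convex function. The key inequality in the proof of Theorem 2 has the form of the entropy production inequality for Markov chains [17].

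## 4 Application of the conditions

In this section $\rho>1$.

### 4.1 When one division is enough

Let $N(U)$ be the number of comparisons within $U$, and $N(U,L)$ the number between $U$ and $L$. Put $p(U)=\sum_{i\in U}p_i$.

**Proposition 1.** *Assume A-P and C-P. The equations (2) have exactly one solution in each of the following cases.*

*(a) No two compared pairs are disjoint.*

*(b) Every partition into sets $U,L$, with at least two objects each, satisfies*

$$p(U)\le2N(U)+(1+\rho)N(U,L)\quad\text{or}\quad p(L)\ge(1+\rho)N(L).$$

*(c) B-NS holds and $\rho$ is sufficiently close to $1$, depending on the data and the model.*

Theorem 2 also has a statistical consequence. Suppose that the data come from the model and a fixed schedule is repeated independently $r\to\infty$ times. Since the image in Theorem 2 is open, (2) is solvable with probability tending to one. By the delta method, its solution is consistent and asymptotically normal.

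**Example.** Let $\rho=2$ and $n=4$. The pairs $\{1,2\}$ and $\{3,4\}$ are compared eight times each, and the pairs $\{1,3\}$ and $\{2,4\}$ once each. Objects 1 and 2 defeat each other four times each, and all other decisions are ties. These data satisfy A-NS, B-NS and C-NS, and their table is $(13,13,9,9)$.

Now take the divisions $\{1,2\}$ and $\{3,4\}$, with equal strengths inside each and tie probabilities $1/2$ and $3/4$, respectively. This is possible in every model considered, and it gives the same table. By uniqueness, (2) has no solution. This fit is itself an integer array violating B-NS, so B-NS cannot be read from the 3–1–0 points.

If eight comparisons are replaced by two, and four wins by one, then $GR(x)$ is unchanged. The table becomes $(4,4,3,3)$, and Proposition 1(b) applies. Hence no condition on $GR(x)$ alone characterizes the solvability of (2) without divisions.

### 4.2 Round robins

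Let $n_{ij}=r$ for all pairs, and let $p_1\le\dots\le p_n$ be the table of an array. For $0\le k<l\le n$, put

$$E(k,l)=p_{k+1}+\dots+p_l-r(l-k)(l-k-1)-r(1+\rho)k(l-k).$$

**Proposition 2.** *Conditions A-P and C-P hold if and only if*

$$\sum_{i>n-k}p_i<r(1+\rho)\Bigl[\binom k2+k(n-k)\Bigr]\qquad(1\le k\le n)\tag{3}$$

*and, for all $s\ge1$ and $0=k_0<k_1<\dots<k_s\le n$,*

$$\sum_{h=1}^s\rho^{-h}E(k_{h-1},k_h)>0.\tag{4}$$

*This can be checked in $O(n^2)$ arithmetic operations.*

The inequalities (3) are of Landau's type [18]. The geometric weights in (4) detect the absence of a surplus cycle.

For example, let $\rho=2$ and $r=1$. Suppose that among three objects there is one win and two ties. The ordered table is $(1,2,4)$, and

$$\tfrac12E(0,1)+\tfrac14E(1,3)=\tfrac12-\tfrac12=0.$$

So the points already show that the data are not evaluable.

### 4.3 The model in which the points are sufficient

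Let the three decisions have probabilities proportional to $e^{(1+\rho)\theta_i}$, $e^{\theta_i+\theta_j}$ and $e^{(1+\rho)\theta_j}$. For $\rho=2$, this is the model of [13] without home advantage. It is an exponential family with statistic $P(x)$ and convex support $\Pi$. In such a family, the MLE exists and is unique exactly when the statistic is in the interior of the convex support [19]. By Theorem 3, this happens if and only if A-P and C-P hold. Strong connectivity is not required here.

## 5 Summary

The conditions for maximum likelihood evaluability also govern evaluation from the table. With two points for a win, the total number of ties must be supplied. With more than two points for a win, the points alone identify all parameters, and every interior table has a unique divisional fit. Existence of this fit is decided by a graph condition that does not depend on the distribution.

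Proposition 1 gives only sufficient conditions for the fit to have one component. A closed criterion for this remains to be found. We have also not studied the efficiency of the estimate relative to the MLE.

## Appendix

### A.1 Levels and the boundary of the polytope

The first lemma is the shortest path construction of [10].

**Lemma 1.** *A component $K$ of $GR(x)$ has no surplus cycle if and only if there are real numbers $\ell_i$, $i\in K$, such that $\ell_i-\ell_j\ge1$ on its 'better' edges $i\to j$ and $|\ell_i-\ell_j|\le1$ on its 'equal' edges. In this case, their set of values can be chosen to be $\{1,\dots,s\}$ for some $s$.*

*Proof.* Summing the inequalities around a cycle shows that it is not a surplus cycle.

Conversely, give 'better' edges length $-1$ and 'equal' edges length $1$. There is no negative cycle, so the distances from a fixed node are well defined, and they satisfy the inequalities. They are integers and increase by at most one along an edge. Since $K$ is strongly connected, their values are consecutive. Finally, add a constant. ∎

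**Lemma 2.** *Let $\rho>1$. The table $P(x)$ is interior to $\Pi$ if and only if A-P and C-P hold. More precisely, $P(x)$ maximizes $u\cdot P$ over $\Pi$ in each of the following cases.*

*(a) $u$ is the indicator of a source component without an 'equal' edge.*

*(b) $u_i=-\rho^{-\ell_i}$ on a sink component without a surplus cycle, with $\ell$ from Lemma 1, and $u_i=0$ elsewhere.*

*Proof.* A point of $\Pi$ is not interior exactly when it maximizes $u\cdot P$ for some $u\ne0$. A win of $i$ contributes $(1+\rho)u_i$ to this functional, and a tie between $i$ and $j$ contributes $u_i+u_j$. Thus $x$ is a maximizer exactly when each decision occurring in it is optimal for its pair:

$$\begin{aligned}
&u_i\ge u_j\ \text{ and }\ \rho u_i\ge u_j&&\text{on 'better' edges } i\to j,\\
&u_j\ge\rho u_i\ \text{ and }\ u_i\ge\rho u_j&&\text{on 'equal' edges.}
\end{aligned}\tag{5}$$

The vectors in (a) and (b) satisfy (5).

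Conversely, let $u\ne0$ satisfy (5). On an 'equal' edge we have $u_i\ge\rho^2u_i$, so $u_i\le0$. Hence no 'equal' edge meets $U=\{i:u_i>0\}$. By (5), no 'better' edge enters $U$ either. If $U$ is nonempty, it contains a source component violating A-P.

Otherwise $v=-u\ge0$. Along a 'better' edge $i\to j$ we have $v_j\ge\rho v_i$, and along an 'equal' edge $v_j\ge v_i/\rho$. No edge leaves the support of $v$, so the support contains a sink component. On it, $\ell_i=-\log_\rho v_i$ satisfies the inequalities of Lemma 1. Thus C-P fails. ∎

### A.2 Proof of Theorem 1

Let $G(z)=\int_0^zF$. On all of $\mathbb R^2$, define

$$\Psi(t,d)=\begin{cases}G(t-d)+G(-t-d)+d&\text{in THMM3},\\ \log(e^t+e^{-t}+e^d)&\text{in D3}.\end{cases}$$

Its Hessian is positive definite. For $d\in J$, we have $\partial_t\Psi=w(t,d)-w(-t,d)$ and $\partial_d\Psi=\tau(t,d)$. Put

$$\Phi(m,d)=\sum_{i<j}\bigl[n_{ij}\Psi(m_i-m_j,d)-(x_{ij}-x_{ji})(m_i-m_j)\bigr]-T(x)d.$$

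Since the schedule is connected, $\Phi$ has a positive definite Hessian on $\{m_1=0\}$. For $d\in J$, the equations of the theorem say that $\nabla\Phi=0$. This proves uniqueness.

A finite, strictly convex function attains its minimum exactly when its asymptotic slope is positive in every nonzero direction [20, Section 27]. The slope of $\Psi$ in the direction $(t,e)$ is $\max(|t|,|e|)$ in THMM3 and $\max(|t|,e)$ in D3.

The slope of $\Phi$ in a direction $(u,e)$ is therefore a sum of nonnegative terms, one for each comparison. The term is the slope of $\Psi$ at $(u_i-u_j,e)$, reduced by $u_i-u_j$ if $i$ wins, and by $e$ if there is a tie. For $e\ge0$, the sum vanishes exactly when

$$u_i-u_j\ge e\ \text{ on 'better' edges } i\to j,\qquad |u_i-u_j|\le e\ \text{ on 'equal' edges.}\tag{6}$$

*Sufficiency.* Assume the three conditions. If $e<0$, a tie gives a positive term. If $e=0$, then (6) and B-NS force $u$ to be constant, and $u_1=0$ gives $u=0$. If $e>0$, then C-NS and Lemma 1 exclude (6). So $\Phi$ has a minimizer.

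In THMM3, $\partial_d\Psi=F(d-t)-F(-d-t)$ has the sign of $d$. Since $T(x)>0$, the minimizer has $d>0$, as required.

*Necessity.* A solution gives $T(x)=T(m,d)>0$, which is A-NS. It also minimizes $\Phi$, so (6) has no nonzero solution with $u_1=0$ and $e\ge0$. If B-NS failed, the indicator of a source component would solve (6) with $e=0$. If B-NS held and C-NS failed, the levels of Lemma 1 would solve it with $e=1$. In both cases we may subtract a constant to obtain $u_1=0$, a contradiction.

For the last assertion, fix $d$. Only directions with $e=0$ occur, so under B-NS the function $\Phi(\cdot,d)$ has a unique minimizer. ∎

### A.3 Uniqueness

#### A.3.1 Proof of Theorem 2

Put $u=m'-m$ and $e=d'-d$. Let $a_{ij}$ and $g_{ij}$ be $n_{ij}$ times the averages of $\alpha$ and $\gamma$, respectively, on the segment from $(m_i-m_j,d)$ to $(m_i'-m_j',d')$. Then $a_{ij}>0$ for compared pairs, and $g_{ij}=g_{ji}\ge0$.

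By M1, the expected number of wins of $i$ over $j$ changes by

$$a_{ij}(u_i-u_j-e)+g_{ij}(u_i-u_j).$$

Substituting into (1), we obtain

$$P(m',d')-P(m,d)=\Lambda u-ec,\tag{7}$$

where

$$(\Lambda u)_i=\sum_j\bigl(\rho a_{ij}+a_{ji}+(1+\rho)g_{ij}\bigr)(u_i-u_j),\qquad c_i=\sum_j(\rho a_{ij}-a_{ji}).$$

The matrix $-\Lambda$ generates an irreducible Markov chain. Hence the kernel of $\Lambda$ consists of the constant vectors, and there is a strictly positive vector $v$ with $v^{\mathsf T}\Lambda=0$.

The entries of $c$ may have either sign. We show that nevertheless $v\cdot c>0$. For every $\tilde u\in\mathbb R^n$ and $\tilde e\in\mathbb R$, collecting terms gives

$$\begin{aligned}v\cdot(\Lambda\tilde u-\tilde ec)={}&\sum_{i\ne j}a_{ij}(\rho v_i-v_j)(\tilde u_i-\tilde u_j-\tilde e)\\&+(1+\rho)\sum_{i<j}g_{ij}(v_i-v_j)(\tilde u_i-\tilde u_j).\end{aligned}$$

Choose $\tilde u_i=\log v_i$ and $\tilde e=-\log\rho$. Then

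$$(\log\rho)\,v\cdot c=\sum_{i\ne j}a_{ij}(\rho v_i-v_j)\log\frac{\rho v_i}{v_j}+(1+\rho)\sum_{i<j}g_{ij}(v_i-v_j)\log\frac{v_i}{v_j}.\tag{8}$$

Every term is nonnegative. For a compared pair, $\rho v_i=v_j$ and $\rho v_j=v_i$ cannot both hold. Thus the right side is positive, and $v\cdot c>0$.

Multiplying (7) by $v$, we get

$$v\cdot\bigl(P(m',d')-P(m,d)\bigr)=-e\,(v\cdot c).$$

If $P(m',d')\le P(m,d)$, it follows that $e\ge0$. If also $e=0$, the two tables are equal, since $v>0$. Then $\Lambda u=0$, and $u_1=0$ gives $u=0$. For equal tables we may exchange the two parameter vectors, so the map is injective.

When the segment is a single point, $(u,e)\mapsto\Lambda u-ec$ is the derivative of the map. If it vanishes at $(u,e)$ with $u_1=0$, multiplication by $v$ gives $e=0$, and then $u=0$. The inverse function theorem completes the proof. ∎

#### A.3.2 Divisional arrays

The components of a divisional array are the connected pieces of the schedule inside its divisions. Each inherits the tie parameter of its division, and these parameters do not decrease along edges. The restriction of a divisional array to a subset of the objects is again divisional.

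**Lemma 3.** *Let $\rho>1$. On any schedule, connected or not, two divisional arrays with the same table are equal.*

*Proof.* We use induction on the number of objects, the empty case being trivial. Let $y$ and $y'$ have the same table, and fix a representation of each as in Definition 2.

An object with zero points loses all its comparisons in both arrays. We may delete it and apply the induction hypothesis. So assume that there is no such object. Then every sink component of either array has at least two objects.

Among the sink components of both arrays, choose one with the largest tie parameter $d$. By symmetry, let it be a component $K$ of $y$. From each component of $y'$ some sink component can be reached. Hence all tie parameters of $y'$ are at most $d$.

Let $K'$ be a source component of the restriction of $y'$ to $K$. For $i\in K'$, let $Q_i(y)$ and $Q_i(y')$ be the points collected inside $K'$. We compare the remaining points of $i$.

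- Against $K\setminus K'$, it wins every comparison in $y'$. In $y$, it collects strictly fewer points there, if it has any such comparison.
- Against objects outside $K$, it collects no points in $y$.

The totals are equal, and therefore

$$Q_i(y')\le Q_i(y)\qquad(i\in K').\tag{9}$$

The schedule on $K$ is connected. So equality for all $i$ in (9) implies that $K'=K$, and that in $y'$ the set $K$ loses all comparisons with outside objects.

If $K'$ had one element, both sides of (9) would vanish. This would give $K=K'$, contrary to $|K|\ge2$. Thus $K'$ has at least two elements and a connected schedule. On $K'$, both arrays are expected arrays of the original model, with tie parameters $d$ and $d'\le d$.

Apply Theorem 2 on $K'$, after normalizing the strengths. It gives $d'=d$ and $y'=y$ on $K'$. Hence equality holds in (9). So the arrays agree on every comparison involving $K$. Delete $K$ and apply the induction hypothesis. ∎

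### A.4 Proof of Theorem 3

Statements 1 and 2 are equivalent by Lemma 2, and uniqueness is Lemma 3. Under B-NS there is a single component, so A-P and C-P become A-NS and C-NS.

#### A.4.1 Necessity

Assume statement 3. Its first part says that $0<p_i<(1+\rho)N_i$ for every $i$. Therefore no source or sink component of $y$ is a single object. Each of them contains a compared pair, for which all three decisions have positive weight. This gives an 'equal' edge and a surplus cycle on two nodes. By Lemma 2, $p=P(y)$ is interior.

#### A.4.2 Sufficiency

Let $p$ be interior. Then $0<p_i<(1+\rho)N_i$, and it remains to construct $y$. We let the tie parameter depend slowly on the strengths and pass to a limit.

Put $\delta(z)=\log(1+e^{-z})$ in THMM3 and $\delta(z)=-z$ in D3. In both cases, $\delta$ is a decreasing, 1-Lipschitz bijection from $\mathbb R$ onto $J$. For $\varepsilon>0$ and $m\in\mathbb R^n$, now without normalization, define

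$$z_i=\varepsilon m_i,\qquad t_{ij}=m_i-m_j,\qquad d_{ij}=\delta(z_i+z_j),\qquad y^\varepsilon_{ij}(m)=n_{ij}w(t_{ij},d_{ij}).$$

Since $d_{ij}=d_{ji}$, this is an array. The map $m\mapsto\varepsilon^{-2}\bigl(p-P(y^\varepsilon(m))\bigr)$ is continuous and bounded. By Brouwer's theorem, it has a fixed point. At that point,

$$P_i(y^\varepsilon)=p_i-\varepsilon z_i\qquad(i=1,\dots,n).\tag{10}$$

Let $\varepsilon\to0$ along a sequence for which $y^\varepsilon$ converges to an array $y$, and all $z_i$ and $t_{ij}$ converge in $[-\infty,\infty]$. Write $\zeta_i=\lim z_i$.

*Step 1: if $\zeta_i>\zeta_j$, then $y_{ij}=n_{ij}$.*

We have $t_{ij}=(z_i-z_j)/\varepsilon\to\infty$. Moreover, $z_i$ is bounded below and $z_j$ is bounded above. Hence

$$d_{ij}\le\delta(0)+|z_i|+|z_j|\le\varepsilon t_{ij}+O(1).$$

Thus $t_{ij}-d_{ij}\to\infty$, and M2 applies.

*Step 2: no $\zeta_i$ equals $+\infty$.*

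Suppose that $U=\{i:\zeta_i=+\infty\}$ is nonempty. By Step 1, it wins all comparisons with outside objects in $y$. Inside $U$ we have $d_{ij}\to\inf J$, so by M2 there are no ties. Therefore $P(y)$ maximizes the total points of $U$ over $\Pi$. But (10) gives $P_i(y)\le p_i$ on $U$. So $p$ is also a maximizer, which is impossible for an interior point.

*Step 3: no $\zeta_i$ equals $-\infty$.*

Suppose that $L=\{i:\zeta_i=-\infty\}$ is nonempty. By Step 1, no edge of $GR(y)$ leaves $L$. So $L$ contains a sink component $K$. We show that $K$ has no surplus cycle.

Take a directed cycle in $K$, with $b$ 'better' edges and $q$ 'equal' edges. On these edges $d_{ij}\to\infty$; let $\Delta$ be the largest of them. The corresponding decisions have positive limiting probabilities. By M2,

$$\begin{aligned}t_{ij}&\ge d_{ij}-O(1)&&\text{on 'better' edges},\\ t_{ij}&\ge-d_{ij}-O(1)&&\text{on 'equal' edges}.\end{aligned}\tag{11}$$

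The $t_{ij}$ sum to zero around the cycle, and each is at least $-\Delta-O(1)$. Hence all differences of strengths on the cycle are $O(\Delta)$. The Lipschitz property of $\delta$ now gives $d_{ij}=\Delta-O(\varepsilon\Delta)$ on every edge of the cycle. Summing (11), we get

$$0\ge(b-q)\Delta-O(\varepsilon\Delta)-O(1).$$

Since $\Delta\to\infty$ and $\varepsilon\to0$, this implies $b\le q$.

By Lemma 2(b), $P(y)$ maximizes $u\cdot P$ for a nonzero vector $u\le0$ supported on $K$. By (10), $P_i(y)\ge p_i$ on $K$. Thus $u\cdot p\ge u\cdot P(y)$, again contradicting that $p$ is interior.

*Step 4: the divisions.*

All $\zeta_i$ are finite, so (10) gives $P(y)=p$. Put $i$ and $j$ in the same division if $t_{ij}$ has a finite limit. Put the division of $i$ above that of $j$ if $t_{ij}\to\infty$. This defines an ordered partition.

On each division, $\zeta$ is constant, and we take $\delta(2\zeta)$ as its tie parameter. The value of $\zeta$ does not increase from top to bottom, so these parameters do not decrease. As strengths, take the limits of the differences from a fixed member of the division.

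Inside the divisions, $y$ has the required form by continuity of $w$. Between them, $t_{ij}\to\infty$ while $d_{ij}$ converges in $J$, so the higher object always wins. Thus $y$ is divisional.

#### A.4.3 Continuity

Let a sequence of interior tables converge to an interior table $p$. Take any convergent subsequence of their fits, with limit $y$. Then $P(y)=p$, so $y$ satisfies A-P and C-P by Lemma 2.

Passing to a further subsequence, we may assume that the ordered partition is fixed. We may also assume that all tie parameters and all strength differences inside divisions converge in $[-\infty,\infty]$.

If $d_1\to\inf J$, then $D_1$ contains a source component of $y$ without ties, contrary to A-P. If $d_k\to\infty$, summing (11) with this common parameter shows that $y$ has no surplus cycle in $D_k$. Since $D_k$ contains a sink component, this contradicts C-P.

So all tie parameters converge in $J$. Splitting the divisions as in Step 4 shows that $y$ is divisional. By Lemma 3, it is the fit of $p$. The set of arrays is compact, so the whole sequence of fits converges to $y$. ∎

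### A.5 Proofs of the propositions

*Proof of Proposition 1.* Suppose that the fit has more than one component. Let $U$ be a source component, and let $L$ be its complement. Then $L$ contains a sink component. As in A.4.1, both $U$ and $L$ contain a compared pair with all three decisions. This excludes case (a).

In the fit, $U$ wins all comparisons against $L$. A win distributes $1+\rho>2$ points, and a tie distributes two. Hence

$$p(U)>2N(U)+(1+\rho)N(U,L)\quad\text{and}\quad p(L)<(1+\rho)N(L).$$

This excludes case (b).

For (c), let $N$ be the total number of comparisons. The sum of all points is $(1+\rho)N-(\rho-1)T$. For $\rho>1$, the system (2) is therefore equivalent to its equations for $i=2,\dots,n$, together with $T(m,d)=T(x)$. At $\rho=1$, this new system is $\nabla\Phi=0$. It has a solution by Theorem 1, and its Jacobian is the positive definite Hessian of $\Phi$. The implicit function theorem gives a solution for $\rho$ near $1$.

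Uniqueness follows from Theorem 2 in all three cases. ∎

*Proof of Proposition 2.* The right side of (3) is the largest possible total of $k$ objects. So (3) holds at interior points.

For (4), put $v_i=\rho^{-h}$ for $k_{h-1}<i\le k_h$, and $v_i=0$ for $i>k_s$. Consider the array with ties inside these $s$ blocks, in which the object with the larger index wins every other comparison. It satisfies (5) for $u=-v$, so it minimizes $v\cdot P$ over $\Pi$. The left side of (4) is $v\cdot p$ minus this minimum. It is therefore positive at interior points.

Conversely, suppose that A-P or C-P fails. Then $p$ maximizes one of the functionals $u$ of Lemma 2. Permuting the coordinates of $u$ does not change its maximum over $\Pi$, by symmetry of the schedule. Arranging them in nondecreasing order does not decrease $u\cdot p$. So $p$ also maximizes the rearranged functional, and (3) or (4) fails.

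Finally, put $R(n)=0$, and for $k=n-1,\dots,1$ compute

$$R(k)=\min\Bigl\{0,\ \min_{l>k}\bigl(E(k,l)+R(l)/\rho\bigr)\Bigr\}.$$

The inequalities (4) hold exactly when $\min_{l>0}\bigl(E(0,l)+R(l)/\rho\bigr)>0$. With the partial sums of $p$ stored, this takes $O(n^2)$ operations. ∎

## References

[1] E. Zermelo, Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung, *Math. Z.* 29 (1929), 436–460.

[2] L. R. Ford Jr., Solution of a ranking problem from binary comparisons, *Amer. Math. Monthly* 64 (1957), 28–33.

[3] G. E. Noether, Remarks about a paired comparison model, *Psychometrika* 25 (1960), 357–367.

[4] H. Joe, Majorization, entropy and paired comparisons, *Ann. Statist.* 16 (1988), 915–925.

[5] D. J. Aldous, B. Kolesnik, To stay discovered: On tournament mean score sequences and the Bradley–Terry model, *Stochastic Process. Appl.* 150 (2022), 844–852.

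[6] W. A. Glenn, H. A. David, Ties in paired-comparison experiments using a modified Thurstone–Mosteller model, *Biometrics* 16 (1960), 86–109.

[7] P. V. Rao, L. L. Kupper, Ties in paired-comparison experiments: A generalization of the Bradley–Terry model, *J. Amer. Statist. Assoc.* 62 (1967), 194–204.

[8] R. R. Davidson, On extending the Bradley–Terry model to accommodate ties in paired comparison experiments, *J. Amer. Statist. Assoc.* 65 (1970), 317–328.

[9] L. Gyarmati, É. Orbán-Mihálykó, Cs. Mihálykó, Comparative analysis of the existence and uniqueness conditions of parameter estimation in paired comparison models, *Axioms* 12 (2023), 575.

[10] L. Gyarmati, Cs. Mihálykó, É. Orbán-Mihálykó, A. Mihálykó, Evaluability of paired comparison data in stochastic paired comparison models: Necessary and sufficient condition, arXiv:2502.13617 (2025).

[11] L. Sablica, K. Hornik, T. Rusch, The geometry of existence and uniqueness of maximum likelihood estimation in categorical response models, arXiv:2610.08100 (2026).

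[12] L. Szczecinski, Ranking by points and ordinal models, arXiv:2608.23859 (2026).

[13] D. Firth, The alt-3 league tables, https://alt-3.uk.

[14] S. Berry, A. Gandhi, P. Haile, Connected substitutes and invertibility of demand, *Econometrica* 81 (2013), 2087–2111.

[15] J. Hofbauer, W. H. Sandholm, On the global convergence of stochastic fictitious play, *Econometrica* 70 (2002), 2265–2294.

[16] S. Fujishige, Lexicographically optimal base of a polymatroid with respect to a weight vector, *Math. Oper. Res.* 5 (1980), 186–196.

[17] J. Schnakenberg, Network theory of microscopic and macroscopic behavior of master equation systems, *Rev. Mod. Phys.* 48 (1976), 571–585.

[18] H. G. Landau, On dominance relations and the structure of animal societies: III. The condition for a score structure, *Bull. Math. Biophys.* 15 (1953), 143–148.

[19] O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory*, Wiley, 1978.

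[20] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
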